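# Optimal Resource Bounds for EDA with Well-Nested Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gelly, Teytaud and Gagné bounded the precision of an Estimation of Distribution Algorithm (EDA) in terms of the population size $p$, the number $N$ of generations and the VC-dimension $V$ of its model. They assumed that the sublevel sets of the fitness belong to the model and are "well nested". We determine how far their bound can be improved. Read literally, the two assumptions allow the optimum to be located with no evaluation at all. This degeneracy disappears when the first assumption is made only at the quantiles $2^{-j}$. For that version, with fixed nesting parameters (tolerance at most $1/10$) and the worst model of VC-dimension $V\ge2$, the best reachable quantile $\epsilon^*$ satisfies $1/\epsilon^*=V((1+p/V)^{\Theta(N)}-1)$ for all $p$ and $N$. This sharpens to $V((1+\Theta(p/V))^N-1)$ as long as $N\log(1+p)$ is below an exponential in $V$. The lower bounds hold for all randomized algorithms that see exact fitness values. The matching algorithms use only ranks; their computing time is not counted.

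## I. INTRODUCTION

When each call to a fitness is a long simulation, two resources are fixed in advance: the number $p$ of calls that can run side by side, and the number $N$ of rounds. One would like to know what precision these resources can buy.

Gelly, Teytaud and Gagné [1] studied this question for the following EDA, whose model is a family $F$ of subsets of the domain $D$, with VC-dimension $V$:

1. Start from $D_0=D$.
2. Evaluate $p$ points drawn uniformly in $D_n$.
3. Take for $D_{n+1}$ a member of $F$ inside $D_n$ that separates the best $\eta p$ points from the others, and repeat.

They assume that every sublevel set lies in $F$ (H1). They also assume that a member of $F$ which nearly covers a sublevel set contains a whole sublevel set of size comparable to its own (H2). For large enough $p$, their theorem states that, with probability $1-\delta$, the set $D_N$ contains the optima and has measure at most
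$$(\eta+\zeta)^N,\qquad \zeta\ \text{of order}\ \sqrt{\frac{V\ln p+\ln(N/\delta)}{p}}.\tag{1}$$

Three questions follow: i) must the cost grow with $V$, or could a carefully chosen design using real fitness values avoid it? ii) is the square root needed? iii) must the population grow with $N/\delta$?

Later analyses of optimization by repeated classification [2], [3] give further upper bounds, for instance in terms of the VC-dimension and a disagreement coefficient. The lower bounds of [4], [5] concern comparison-based algorithms. In [5] the VC-dimension limits the number of outcomes of a generation, so the bound weakens as $V$ grows and cannot show that a rich model is costly. Lower bounds against exact values have recently been proved for convex functions, in terms of the dimension [6], [7], [8]. They do not address H2. We know of no earlier lower bound under that hypothesis.

We first show that, under H1 and H2 as stated, there can be none: the model alone determines the optimum. We therefore keep H2 and require H1 only at the quantiles $2^{-j}$. In this setting we prove matching non-asymptotic bounds for the worst model of each VC-dimension. For $\eta=1/2$, our hard instances satisfy every instance of H1 and H2 invoked by the proof in [1].

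The resulting expression has a familiar form. The quantity $V\ln(1+p/V)$ is the parallel speed-up of nested sampling [9] with $V$ live points and $p$ processors [10]. In our setting it is also a limit on all algorithms.

Two ideas in the lower bound come from elsewhere. Sparse random set systems were used in [11] to obtain rich families of small VC-dimension. Placing independent hard instances inside one another is a classical way to obtain a factor $\log(1/\epsilon)$ [12], [8]. The difficulty here is to obtain, in one family and at any depth, near-independence of the answers, VC-dimension $O(V)$, and H2.

Section II fixes the framework, Section III contains the results and proofs, and Section IV concludes.

## II. DEFINITIONS AND NOTATIONS

The domain is $D=(0,1]^d$ and $\mu$ is Lebesgue measure. A *fitness* is a measurable function $f:D\to\mathbb R$, to be minimized, that takes each value on a null set. Put
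$$Q_t=Q_t^f=\{x:\ \mu(\{f<f(x)\})\le t\}.$$
Then $\mu(Q_t)=t$, and $Q_0$ contains the optima.

A *model* is a family $F$ of measurable sets that contains $\emptyset$ and $D$ and meets the usual measurability conditions of VC-theory.

Fix $\eta,\gamma\in(0,1)$; the tolerance $\gamma$ is written $\epsilon'$ in [1]. A set $A$ of positive measure is *safe* if $A\supset Q_{\eta\mu(A)}$. The hypotheses are:

- **H1:** $Q_t\in F$ for all $t\in(0,1)$.
- **H1′:** $Q_{2^{-j}}\in F$ for all integers $j\ge0$.
- **H2:** if $A\in F$ and $\mu(Q_t\setminus A)\le\gamma t$ for some $t\in(0,1)$, then $A$ is safe.

In [1] the conclusion of H2 is that the best fraction $\eta$ of $A$ is a sublevel set. This implies that $A$ is safe. Our hard instances satisfy both forms.

An *algorithm* knows $F,\eta,\gamma$. In each of $N$ generations it chooses $p$ points, as a measurable function of a random seed and the earlier values, and then receives their exact values. Computation is free. An algorithm *reaches* $\epsilon$ on $F$ if, for every fitness satisfying H1′ and H2, it evaluates a point of $Q_\epsilon$ with probability at least $1/2$. Define
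$$\epsilon^*(V,p,N)=\sup_{F:\ \mathrm{VC}(F)\le V}\ \inf\{\epsilon:\text{some algorithm reaches }\epsilon\text{ on }F\}.$$

We use three facts about a family of VC-dimension at most $V$ and a probability measure.

- *Sauer's lemma* (see [14]). The family has at most $(er/V)^V$ traces on $r\ge V$ points. Hence the differences of two members form a family of VC-dimension $O(V)$.
- *Nets* [13], [14]. Some set of $O((V/\rho)\ln(2/\rho))$ points meets every member of measure at least $\rho$.
- *Optimal learning* [15]. There is a rule which, from $r$ independent points labelled by an unknown member, returns a set whose symmetric difference with that member has measure $O((V+\ln(1/\delta))/r)$, with probability at least $1-\delta$.

## III. THEORETICAL RESULTS

### A. Under H1 and H2, no evaluation is needed

**Proposition:** Assume that $f$ satisfies H2 and $g$ satisfies H1, for the same model. Then $Q^f_{\eta s}\subset Q^g_s$ for all $s\in(0,1]$.

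**Proof:** The inclusion holds for $s=1$. Suppose it holds for $s$, and let $(1-\eta\gamma)s\le s'<s$. Then
$$\mu(Q^f_{\eta s}\setminus Q^g_{s'})\le s-s'\le\gamma\,\eta s .$$
By H1, $Q^g_{s'}\in F$. By H2 with $t=\eta s$, this set is safe for $f$, which is the inclusion for $s'$. Iterating covers $(0,1]$. ∎

Given $F$, fix any $g$ satisfying H1 and H2. For every $f$ satisfying them, $Q^g_\epsilon$ has measure $\epsilon$ and contains $Q^f_0$. Exchanging $f$ and $g$ shows that every point of $Q^g_{\eta\epsilon}$ lies in $Q^f_\epsilon$. Thus any precision is available without calling $f$.

The Proposition also shows that no fitness satisfies H2 when $F$ contains the intersections of $D$ with all balls. To see this, take for $g$ the distances to two different points.

### B. The optimal bound

**Theorem:** Fix $\eta\in(0,1)$ and $\gamma\in(0,1/10]$, and consider the fitnesses satisfying H1′ and H2. There are a universal constant $C$ and a constant $c=c(\eta,\gamma)>0$ such that the following holds for all $d\ge1$, $V\ge2$ and $p,N\ge1$.

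**(a)** For every budget,
$$V\Big(\big(1+\tfrac pV\big)^{cN}-1\Big)\ \le\ \frac1{\epsilon^*(V,p,N)}\ \le\ V\Big(\big(1+\tfrac pV\big)^{CN}-1\Big).$$

**(b)** If $N\log_2(1+p)\le2^{cV}$, then
$$V\Big(\big(1+\tfrac{cp}V\big)^{N}-1\Big)\ \le\ \frac1{\epsilon^*(V,p,N)}\ \le\ V\Big(\big(1+\tfrac{Cp}V\big)^{N}-1\Big).$$
In (a) and (b), the left inequalities are achieved using ranks only.

**(c)** The right inequalities remain true for the task of [1], which is to output a set of measure at most $\epsilon$ containing $Q_0$. Conversely, if $Np\ge V/c$, a deterministic rank-based algorithm always outputs a safe member of $F$ of measure at most $(1+p/V)^{-cN}$.

Subsections C to E prove the right inequalities, and Subsection F gives the algorithms.

### C. A hard model

The construction uses only the first coordinate, so we take $d=1$. All intervals are open on the left and closed on the right.

A *halving tree* is an infinite rooted tree whose nodes $u$ carry finite unions of intervals $S_u$. The root carries $D$, and a child carries a subset of its parent's set with half the measure. These sets and $\emptyset$ form a model.

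A path from the root, with sets $U_0\supset U_1\supset\cdots$, is *isolated* if
$$\mu(S_v\cap U_j)\le\tfrac34\,\mu(U_j)\quad\text{for every }j\text{ and every node }v\text{ off the path.}$$
The *depth* of $x$ is the largest $j$ with $x\in U_j$. The fitness of the path is $f(x)=2^{-j-1}(1+x)$ at depth $j$, and $0$ at infinite depth. Evaluating $x$ thus reveals exactly its depth.

**Lemma 1:** The fitness of an isolated path has $Q_{2^{-j}}=U_j$ and satisfies H1′ and H2.

**Proof:** Ties have measure zero, and greater depth means a smaller value. A point of depth $i$ is beaten by all of $U_{i+1}$ and by an interval immediately to its left in $U_i\setminus U_{i+1}$. This gives $Q_{2^{-j}}=U_j$.

Sets on the path are sublevel sets, so they are safe. If $v$ is off the path and $2^{-j-1}<t\le2^{-j}$, then
$$\mu(Q_t\setminus S_v)\ge\mu(U_{j+1}\setminus S_v)\ge 2^{-j-3}\ge t/8>\gamma t .$$
So H2 asks nothing of $S_v$, nor of $\emptyset$. ∎

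We now build a finite tree, called the *block*. Let $k$ be an integer larger than a suitable universal constant, and put
$$m=\lfloor2^{k/4}\rfloor,\qquad m'=m-k,\qquad K=2^{5k},\qquad n=40k,\qquad \xi=\frac1{10m}.$$
Take $n$ columns of $2^m$ cells each. The block is the complete $K$-ary tree of depth $m$. Its root carries all the cells. In each column, a child keeps exactly half of its parent's cells. A leaf therefore carries one cell per column.

A leaf is *good* if $|S_u\cap S_v|\le\frac34|S_u|$ for all $u$ on its path and all $v$ off its path.

**Lemma 2:** The halves can be chosen so that:

1. If $u$ has depth less than $m'$ and $R\subset S_u$ has $l\le2k$ cells, each subset of $R$ equals $R\cap S_v$ for a proportion between $(1-\xi)2^{-l}$ and $(1+\xi)2^{-l}$ of the children $v$ of $u$.
2. The sets of the block have VC-dimension less than $100k$.
3. At least half of the leaves are good.

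**Proof:** Choose every half uniformly, independently for each child and each column. We show that each property has probability tending to $1$ as $k\to\infty$.

*Property 1.* Condition on $S_u$, which has more than $2^k$ cells per column. Reveal the fate of the cells of $R$ one at a time. Each conditional probability is $\frac12(1+O(k2^{-k}))$. So a given trace has probability $2^{-l}(1+O(k^22^{-k}))$, and this relative error is at most $\xi/2$.

By Hoeffding's inequality, the proportion among the $K$ children deviates from this probability by more than $\xi2^{-2k-1}$ with probability at most
$$2\exp(-2^{k}\xi^2/2)\le2\exp(-2^{k/2}/200).$$
There are only $\exp(O(km))=\exp(O(k2^{k/4}))$ choices of $u$, $R$ and the trace.

*Property 2.* Fix a set $R$ of $100k$ cells, and call a node *heavy* if it carries at least $90k$ of them. Any $l$ given cells are all kept by a child with probability at most $2^{-l}$. So, given the sets generated before it, a node other than the root is heavy with probability at most
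$$\binom{100k}{10k}2^{-90k}\le(10e)^{10k}2^{-90k}\le2^{-40k}.$$

Ancestors of heavy nodes are heavy. If more than $10m$ nodes are heavy, some subtree with $10m+1$ nodes, containing the root, is therefore entirely heavy. There are at most $(eK)^{10m+1}\le2^{60km}$ such subtrees, and at most $(n2^m)^{100k}\le2^{200km}$ sets $R$. The probability that some $R$ has more than $10m$ heavy nodes is thus at most $2^{260km-400km}$. A shattered $R$ would have at least $2^{10k}>10m$ heavy nodes.

*Property 3.* Fix a leaf. It suffices to consider off-path nodes $v$ whose parent is on the path, and path nodes $u$ at least as deep as $v$. There are at most $m^2K$ such pairs.

Given the sets on the path, the proportions of $S_u$ covered by $S_v$ in the $n$ columns are independent with mean $1/2$. Their average exceeds $3/4$ with probability at most $e^{-n/8}$. The expected proportion of leaves that are not good is therefore at most $m^2Ke^{-5k}$, which tends to $0$. Markov's inequality concludes. ∎

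Fix such a block. We stack copies of it down to a prescribed depth $J$.

Cut $D$ into equal intervals of length $2^{-mi}/n$, called *$i$-intervals*. The $0$-intervals are the columns. An *$i$-box* is a union of one $i$-interval from each column, so $D$ is a $0$-box. Let $a_i(x)$ be the cell given by the column of $x$ and by the position of its $(i+1)$-interval within its $i$-interval.

Below a node carrying an $i$-box $B$, attach a copy of the block in which $u$ carries $\{x\in B:a_i(x)\in S_u\}$. We say that this copy belongs to *stage* $i$. Its leaves carry $(i+1)$-boxes.

Stop at depth $J$. All sets built so far are unions of $\lceil J/m\rceil$-intervals. Let $z(x)\in(0,1]$ be the relative position of $x$ in its interval of that kind. Below each node of depth $J$, carrying a set $S$, attach the infinite binary tree of the sets $\{x\in S:z(x)\in\Delta\}$, where $\Delta$ is a dyadic interval. This completes a halving tree. Call its model $F_J$.

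The *random path* is drawn as follows. At each stage, choose independently a uniform good leaf, and follow these choices down to depth $J$. Then draw $x^*$ uniformly in $U_J$ and follow the sets that contain it. In particular $x^*\in Q_0$.

**Lemma 3:** For every $J$, the random path is always isolated, and $\mathrm{VC}(F_J)<2000k$.

**Proof:** For isolation, it again suffices to consider an off-path node $v$ whose parent is on the path, and $j$ at least the depth of $v$. If $v$ has depth more than $J$, then $S_v\cap U_j=\emptyset$.

Otherwise $v$ is a non-root node of a copy of the block. Let $u$ be the last path node of that copy with depth at most $\min(j,J)$. By construction, $U_j$ has the same measure in each of the cells making up $S_u$, and $S_v$ is a union of cells of that copy. So $S_v$ covers the same proportion of $U_j$ as of $S_u$. This is at most $3/4$, because the chosen leaf is good.

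Now let $R$ be a set of $r=2000k$ points. Call stage $i$ *critical* if two points of $R$ share an $i$-interval but not an $(i+1)$-interval. The number of occupied intervals increases at each critical stage, so there are at most $r-1$ of them.

At a non-critical stage, the points of $R$ in any one interval of a box are all kept or all dropped. Every trace from such a stage is thus the trace of a union of at most $n$ intervals. These unions have VC-dimension $2n=80k$, so all non-critical stages together give at most $(25e)^{80k}$ traces, the empty one included.

At a critical stage $i$, a trace is the intersection of the trace of a box with a set $\{x\in R:a_i(x)\in S_u\}$. The map $a_i$ does not depend on the box. By Property 2, there are at most $(25e)^{80k}(20e)^{100k}\le2^{1260k}$ such traces.

The conditions $z(x)\in\Delta$ multiply the count by at most $r^2$. The total is at most $r^32^{1260k}<2^r$, so $R$ is not shattered. ∎

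### D. The cost of crossing a block

Consider the following game. A leaf of the block is drawn, with path $u_0,\dots,u_m$. In each of $N$ generations, a deterministic player names at most $p$ cells. For each of them, the player is told the largest $i\le m'$ such that $S_{u_i}$ contains it. Put
$$\Gamma(N)=k\big((1+16p/k)^N-1\big).$$

**Lemma 4:** Let $j\le m'$. If the leaf is uniform among the good leaves, the player names a cell of $S_{u_j}$ with probability at most
$$2^{1-k/4}+2^{-j-2}\,\Gamma(N).$$

The idea is that a level cannot be exploited until $k$ of its cells have been found, and that finding them is paid for from the last level already known.

**Proof:** By Property 3, it suffices to prove half of this bound for a leaf uniform among all leaves.

Let $X_i(t)$ be the number of distinct cells of $S_{u_i}$ named in the first $t$ generations. Let $s_t$ be the least $i\le m'$ with $X_i(t)<k$, or $m'$ if there is none. Then $s_0=0$, and $s_t$ is non-decreasing and determined by the answers. Let $\mathcal G_t$ consist of the answers so far together with the node $u_{s_t}$. This is a filtration.

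*Step 1: beyond $s_t$, new cells behave almost like coin tosses.* We claim that for $s_t\le i\le m'$ and any $l\le k$ distinct cells not yet named,
$$\Pr(\text{all }l\text{ cells lie in }S_{u_i}\mid\mathcal G_t)\le2\cdot2^{-l(i-s_t)}.\tag{2}$$

Write $u=u_{s_t}$. We may assume that $i>s_t$ and that the $l$ cells lie in $S_u$. Then fewer than $k$ named cells lie in $S_u$. The answers for the other named cells are determined by $u$. Since the player is deterministic, conditioning on $\mathcal G_t$ amounts to conditioning on the path passing through $u$ and on the answers for these fewer than $k$ cells.

Given only that the path passes through $u$, apply Property 1 at each later level to the old and new cells together. Every vector of answers has a probability between $(1-\xi)^m$ and $(1+\xi)^m$ times its probability when all cells survive each level independently with probability $1/2$. As $((1+\xi)/(1-\xi))^m\le2$, Equation 2 follows.

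*Step 2: $s_t$ cannot outrun the work done.* Put $w_t=p\sum_{t'<t}2^{s_{t'}}$. For fixed $i<m'$, we show that
$$Z_t=2^{\min(X_i(t),k)}\exp(-2^{1-i}w_t)$$
is a supermartingale. If $X_i(t)\ge k$, then $Z_{t+1}\le Z_t$. Otherwise $s_t\le i$. With $Y=X_i(t+1)-X_i(t)$ and $\nu=p2^{s_t-i}$, Equation 2 gives
$$E\big[2^{\min(Y,k)}\mid\mathcal G_t\big]\le\sum_{l=0}^kE\Big[\tbinom Yl\ \Big|\ \mathcal G_t\Big]\le1+2\sum_{l\ge1}\frac{\nu^l}{l!}\le e^{2\nu}.$$
This is what is needed, since $2^{1-i}(w_{t+1}-w_t)=2\nu$.

We have $Z_0=1$. By the maximal inequality for non-negative supermartingales, $Z_t$ ever reaches $2^ke^{-k/4}$ with probability at most $2^{-k}e^{k/4}\le2^{-k/2}$. Hence, outside an event of probability at most $m2^{-k/2}\le2^{-k/4}$,
$$X_i(t)\ge k\ \Longrightarrow\ 2^i<8w_t/k\qquad\text{for all }i<m'\text{ and all }t.$$

Taking $i=s_t-1$ when $s_t\ge1$, we obtain in all cases $2^{s_t}\le1+16w_t/k$. Since $w_{t+1}=w_t+p2^{s_t}$,
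$$1+\frac{16w_{t+1}}k\le\Big(1+\frac{16w_t}k\Big)\Big(1+\frac{16p}k\Big).$$
So $w_N\le\Gamma(N)/16$ outside the exceptional event.

*Step 3: conclusion.* Given $\mathcal G_t$, generation $t+1$ names a new cell of $S_{u_j}$ with probability at most
$$2p2^{s_t-j}=2^{1-j}(w_{t+1}-w_t).$$
This follows from Equation 2 if $s_t\le j$, and is trivial otherwise. The variable $w_{t+1}$ is $\mathcal G_t$-measurable. Summing over the generations for which $w_{t+1}\le\Gamma(N)/16$ gives at most $2^{-j-3}\Gamma(N)$. Adding $2^{-k/4}$ for the exceptional event completes the proof. ∎

### E. Proof of the right inequalities

Let $k=\lfloor V/2000\rfloor$, and let $V_0$ be a universal constant beyond which $k$ is large enough. In each of three cases we give a model, a random isolated path and a depth $J$ such that every deterministic algorithm evaluates a point of $U_J$ with probability at most $1/3$. Averaging over the seed, every randomized algorithm does equally badly on some fixed path. By Lemma 1, this gives $1/\epsilon^*\le2^J$.

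*Case 1: $V\ge V_0$ and $\Gamma(N)\le2^{m'-2}$.* Use $F_J$ with $J=\lceil\log_2\Gamma(N)\rceil$. Until it hits $U_J$, the algorithm is a player of the game. By Lemma 4, it hits $U_J$ with probability at most $2^{1-k/4}+1/4\le1/3$. Moreover,
$$2^J\le2\Gamma(N)\le V\big((1+Cp/V)^N-1\big)\le V\big((1+p/V)^{CN}-1\big).$$
Since $\log_2\Gamma(N)\le\log_2k+N\log_2(1+p)$, this case covers the range of (b) for $V\ge V_0$, provided $c\le1/32000$.

*Case 2: $V\ge V_0$, $p\le V^2$ and $\Gamma(N)>2^{m'-2}$.* Let $\tau$ be the largest integer with $\Gamma(\tau)\le2^{m'-2}$. As $\Gamma(1)=16p$, we have $1\le\tau<N$. Maximality gives $(\tau+1)\log_2(1+16p/k)\ge m/2$, so
$$m\le4\tau\log_2(1+16p/k).$$

Use $F_J$ with $L=2\lceil N/\tau\rceil$ stages, that is, $J=mL$. Let $T_i$ be the first generation containing a point of the box $U_{mi}$, or $\infty$ if there is none. Call stage $i$ *fast* if $T_i<\infty$ and $T_{i+1}<T_i+\tau$.

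Condition on the leaves chosen before stage $i$. They determine all values outside $U_{mi}$, hence also $T_i$ and the points of generation $T_i$. From that generation until it hits $U_{mi+m'}$, the algorithm is a player of the game for stage $i$. By Lemma 4 with $j=m'$, the stage is fast with probability at most $2^{1-k/4}+1/16\le1/8$.

If $T_L\le N$, fewer than $N/\tau\le L/2$ stages fail to be fast. By Markov's inequality applied to the number of fast stages, this has probability at most $1/4$. Finally,
$$J\le4mN/\tau\le16N\log_2(1+16p/k),$$
so $2^J\le(1+p/V)^{CN}$. This implies (a), because $y\le V(y-1)$ for $y\ge2$.

*Case 3: $V<V_0$ or $p>V^2$.* Use the halving tree of dyadic intervals, whose VC-dimension is at most $2$, and the path of a uniform point $x^*$. This path is isolated.

Let $s_0=0$, and let $s_t$ be one more than the largest depth seen in the first $t$ generations. Given the values so far and $U_{s_t}$, the point $x^*$ is uniform in $U_{s_t}$. So, conditionally, $\Pr(s_{t+1}-s_t>i)\le p2^{-i}$ for all integers $i\ge0$, and
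$$E\,2^{(s_{t+1}-s_t)/2}\le\sqrt2\int_0^\infty\min(1,p/y^2)\,dy=\sqrt{8p}.$$
Thus $E\,2^{s_N/2}\le(8p)^{N/2}$. For $J=\lceil\log_2(9(8p)^N)\rceil$, Markov's inequality bounds the hitting probability by $1/3$.

Here $2^J\le(144p)^N$. In both subcases $144p\le(1+p/V)^C$, which gives (a). If $V<V_0$, taking $C\ge144V_0$ also gives (b).

*Locating the optima.* Suppose the algorithm outputs a set $B$ of measure at most $2^{-J}/10$. In each case, given the path down to depth $J$, the point $x^*\in Q_0$ is uniform in $U_J$. If $U_J$ is never hit, $B$ does not depend on the position of $x^*$ in $U_J$. Hence
$$\Pr(Q_0\subset B)\le\tfrac13+\tfrac1{10}<\tfrac12.$$
Both right-hand sides in the Theorem are convex in $C$ and vanish at $C=0$, so multiplying $C$ by $10$ absorbs the factor $10$. This proves the first part of (c).

### F. Proof of the left inequalities

Now let $F$ be any model of VC-dimension at most $V$, and let $f$ satisfy H1′ and H2.

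**Lemma 5:** There are integers $C_0,C_1\ge2$, depending only on $\eta$ and $\gamma$, with the following property. Let $A$ be safe and $\lambda\ge C_0V$. The ranking of one batch of $\lambda$ points yields a safe $B\in F$ with $\mu(B)\le\theta\mu(A)$:

- (i) always, by a deterministic rule, for $\theta=\sqrt{V/\lambda}$;
- (ii) with probability at least $1-e^{-V}$, for $\theta=C_1V/\lambda$.

In both cases $\theta\le\min(\eta,1/e)$.

**Proof:** We choose $C_0$ after $C_1$, large enough for the last assertion to hold. Let $t$ be the largest power of $1/2$ not exceeding $\theta\mu(A)$. A *candidate* is a member of $F$ contained in $A$ with measure $t$. By H1′ and safety, $Q=Q_t$ is a candidate. Every candidate $B$ satisfies $\mu(Q\setminus B)=\mu(B\setminus Q)$. If this number is at most $\gamma t$, then $B$ is safe by H2.

A *prefix* of a sample is a subset whose points are all strictly better than the remaining points. Any two prefixes are nested, and the trace of $Q$ is a prefix.

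(i) Take a net $R\subset A$ meeting every difference of two candidates that has measure at least $\gamma t$. Its size is $O((V/\theta)\ln(2/\theta))$, which is at most $\lambda=V/\theta^2$ for $C_0$ large. Evaluate $R$, and return any candidate $B$ whose trace is a prefix. The traces of $B$ and $Q$ are nested, so $R$ misses $Q\setminus B$ or $B\setminus Q$. Hence $B$ is safe.

(ii) Draw independent uniform samples $R_1,R_2$ in $A$, each of size $\lfloor\lambda/2\rfloor$.

For each prefix of $R_1$ that has at most $C_1V$ points and is the trace of a candidate, run the optimal learning rule with that prefix as the positive examples. If some candidate has symmetric difference of measure at most $\gamma t/10$ with the output, put one such candidate on a list. The list has at most $C_1V+1$ entries.

The trace of $Q$ on $R_1$ has more than $C_1V$ points with probability at most $e^{-C_1V/6}$. With probability at least $1-e^{-2V}$, the output for this trace has error $O(V/\lambda)\mu(A)$. This is at most $\gamma t/10$ for $C_1$ large, since $t>\theta\mu(A)/2$. Outside these two failure events, the list contains some $B_0$ with $\mu(B_0\triangle Q)\le\gamma t/5$.

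Score each listed $B$ by the least number of points on which its trace on $R_2$ differs from a prefix of $R_2$. Return an entry of least score. Put
$$M=\gamma\lfloor\lambda/2\rfloor\, t/\mu(A)\ \ge\ \gamma C_1V/6.$$

The score of $B_0$ is at most $|R_2\cap(B_0\triangle Q)|$, whose mean is at most $M/5$. Because prefixes are nested, the score of any $B$ is at least
$$\min\big(|R_2\cap(Q\setminus B)|,\ |R_2\cap(B\setminus Q)|\big).$$
If $B$ is not safe, both counts have mean at least $M$.

By Chernoff's bounds, except with probability $(2C_1V+3)e^{-M/8}$, the score of $B_0$ is at most $M/2$ and every unsafe entry scores more than $M/2$. For $C_1$ large, the three failure probabilities add up to at most $e^{-V}$. ∎

Given $q$ batches of size $\lambda$, start from the safe set $D$ and apply Lemma 5 with the first $q-1$. Sample the last batch uniformly in the resulting set $A$.

In both versions $2/\lambda\le\theta/V\le\eta$. So a safe $A$ contains $Q_{2\mu(A)/\lambda}$, and the last batch misses this set with probability at most $e^{-2}$. The quantile obtained is at most
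$$2\theta^{q-1}/\lambda\le\theta^q/V.$$
Version (i) fails with probability at most $e^{-2}$. Version (ii) fails with probability at most $e^{-2}+qe^{-V}$, which is below $1/2$ when $q\le N\le2^{V/2}$. We use (i) for (a) and (ii) for (b). It remains to form the batches.

- If $p\ge C_0V$, take $\lambda=p$ and $q=N$. Then $1/\theta\ge(1+p/V)^{1/4}$ in version (i), and $1/\theta\ge1+p/(2C_1V)$ in version (ii).
- If $p<C_0V$ and $Np\ge2C_0V$, take $\lambda=C_0V$. A batch needs at most $2\lambda/p$ generations, so we can run $q=\lfloor Np/(2\lambda)\rfloor\ge Np/(4\lambda)$ batches. Then $\theta^{-q}\ge\exp(Np/(4C_0V))$. For $c\le1/(4C_0)$, this is at least both $(1+p/V)^{cN}$ and $(1+cp/V)^N$.
- Otherwise $Np<2C_0V$. Uniform sampling in $D$ reaches $1/(Np)$, and both left-hand sides are at most $V(e^{cNp/V}-1)\le2cNp\le Np$.

Finally, if $Np\ge V/c$, one of the first two cases applies. Using version (i) on all $q$ batches gives the deterministic algorithm of (c). The Theorem is proved. ∎

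### G. Consequences for the population size

For the worst model under H1′ and H2, with $\eta$ and $\gamma\le1/10$ fixed, the Theorem answers the three questions of the Introduction.

- **The factor $V$ is necessary.** Reaching a quantile $\epsilon\le1/2$ sequentially takes $\Theta(V\ln(1+1/(V\epsilon)))$ evaluations. Asymptotically, each evaluation adds $\Theta(1/V)$ to $\ln(1/\epsilon)$. Bound (1) gives at best order $1/(V\ln V)$, so it can be improved by a factor $\ln V$ and no more.
- **Small budgets gain little from learning.** If $Np\le V$, no algorithm improves on the quantile of random search by more than a constant factor.
- **The square root is unnecessary.** The parallel speed-up is linear up to $p\approx V$ and logarithmic afterwards. For $p\ge V$, in the range of (b), the optimal contraction per generation is $\Theta(V/p)$. In (1) it is at least of order $\sqrt{V\ln p/p}$.
- **The term $\ln(N/\delta)$ is unnecessary.** By (c), a population of size $O(V)$ keeps the optima with certainty for any number of generations.

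The degeneracy of Subsection A can also be removed by keeping H1 in full and asking H2 only of the members of $F$ whose measure is a power of $1/2$. The Theorem holds for this version too, once $V$ exceeds a universal constant. Indeed, the algorithms use no other members of $F$. For the lower bound, add to the hard model all sets $S_v\cup(S_u\cap(0,a])$, where $v$ is a child of $u$. This restores H1 and adds no new set whose measure is a power of $1/2$. By Sauer's lemma, it multiplies the VC-dimension by at most a constant, which changes only $c$ and $C$.

## IV. CONCLUSION

We have determined how far the resource bound of [1] can be improved. The main points are:

- Under H1 and H2 as originally stated, the optimum is a property of the model, and no evaluation is needed.
- With H1 restricted to dyadic quantiles and tolerance at most $1/10$, the best worst-case precision is given by $1/\epsilon^*=V((1+p/V)^{\Theta(N)}-1)$.
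- In that setting, ranks suffice to attain this bound, and exact values do not improve on it.

The hard models are built for the purpose, so the Theorem does not give the complexity of a particular family such as ellipsoids. The constants have not been optimized, and their best dependence on $\eta$ and $\gamma$ remains open. We also do not know whether the sharper form (b) persists when $N\log(1+p)$ exceeds an exponential in $V$.

## REFERENCES

[1] S. Gelly, O. Teytaud, and C. Gagné, "Resource-aware parameterizations of EDA," in *Proc. IEEE Congress on Evolutionary Computation*, 2006.

[2] Y. Yu and H. Qian, "The sampling-and-learning framework: A statistical view of evolutionary algorithms," in *Proc. IEEE Congress on Evolutionary Computation*, 2014.

[3] T. B. Hashimoto, S. Yadlowsky, and J. C. Duchi, "Derivative free optimization via repeated classification," in *Proc. AISTATS*, 2018. arXiv:1804.03761.

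[4] O. Teytaud and S. Gelly, "General lower bounds for evolutionary algorithms," in *Proc. Parallel Problem Solving from Nature IX*, 2006.

[5] H. Fournier and O. Teytaud, "Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns," *Algorithmica*, vol. 59, 2011.

[6] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.

[7] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558, 2026.

[8] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

[9] J. Skilling, "Nested sampling for general Bayesian computation," *Bayesian Analysis*, vol. 1, no. 4, 2006.

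[10] W. J. Handley, M. P. Hobson, and A. N. Lasenby, "PolyChord: Next-generation nested sampling," *Monthly Notices of the Royal Astronomical Society*, vol. 453, no. 4, 2015.

[11] J. Komlós, J. Pach, and G. Woeginger, "Almost tight bounds for ε-nets," *Discrete & Computational Geometry*, vol. 7, 1992.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, no. 4, 1989.

[15] S. Hanneke, "The optimal sample complexity of PAC learning," *Journal of Machine Learning Research*, vol. 17, no. 38, 2016.
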